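# A Short Proof of the Battery Emulation Theorem for Deferrable Loads

Claude

*Autonomous unpublished manuscript*

## Mixed-Slack Policies and the Exact Trade-off

*Abstract*—Consider a continuous, uniform stream of identical deferrable loads with a finite power limit, and a battery whose volume, charge rate and discharge rate are fractions $c,\overline w,\underline w\in[0,1]$ of their individual upper limits. Madjidian, Roozbehani and Dahleh showed that a mixed-slack policy, started at equilibrium, emulates the battery if $c+\overline w\,\underline w\le1$, and that this condition is necessary when one of the fractions equals one. We give a short, self-contained proof. Sufficiency follows from the area of one parallelogram, and necessity from counting the energy that can be delivered under an alternating signal. The count shows that the condition is necessary for all values of the fractions, even if the signal is known in advance.

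## I. INTRODUCTION

A load that needs a fixed amount of energy by a deadline can support the grid by consuming early or late. Each such load is available only briefly, but a steady stream of them can provide permanent storage. An operator who wants to offer this storage as a battery must know which volumes and power ratings can be promised together.

Madjidian, Roozbehani and Dahleh studied this question for a continuum of identical loads with uniform arrivals and a finite power limit. In terms of the normalized volume $c$ and rates $\overline w,\underline w$, their main result [1, Theorem 2] has two parts. First, if $c+\overline w\,\underline w\le 1$, then a priority rule called a mixed-slack policy, started at equilibrium, emulates the battery. Second, the inequality is necessary if $c$, $\overline w$ or $\underline w$ equals one. Elsewhere they give a weaker, quadratic bound [1, Theorem 1], and they leave the exact characterization open.

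Their sufficiency proof uses a transport equation for the state, and computes the amount of adjustable load in three geometric cases. Their necessity proof derives envelopes for the state from two possible futures, optimizes over the state of charge to obtain the quadratic bound, and treats $c=1$ by a further argument.

This paper shortens both parts. For sufficiency, we view the possible states of a load as a rectangle and slide a segment across it. This replaces the transport equation and all three cases. For necessity, we compare the demand of one group of loads with the energy that can reach it while the battery alternates between charging and discharging. No parameter has to equal one, so the same argument closes the gap in [1]. The quadratic bound then follows by algebra. The proofs do not rely on any cited result.

The closest earlier work is [1] and its precursor [2]. The model, the policies and the clipped affine state used below all come from [1], as does the observation that the available rates depend on how many loads share the threshold priority. Our comparisons refer to the arXiv text of [1]. We have not had access to the later journal article [3], and know of no other proof of the theorem. Related battery models appear in [4], [5].

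Our energy count is the elementary direction of the cut conditions for preemptive scheduling [6], [7], versions of which have been applied to flexible loads in [8], [9]. What we add is the choice of signal and cut. The sliding segment uses a familiar fact about parallel chords of a convex set. Our check that the policy is unambiguous follows the standard principle that conservation and monotonicity give $L^1$ contraction [10].

*Notation*

We write $[y]_l^u=\max(l,\min(y,u))$ and $y_+=\max(y,0)$. A function *has slopes in* an interval if all its difference quotients lie there. Signals and schedules are measurable, and statements about power hold almost everywhere.

## II. THE LOAD MODEL

We use the infinite-arrival-rate model in which the theorems of [1] are stated. For each $\tau\in\mathbb R$, a load arrives at time $\tau$ with demand $E>0$, deadline $\tau+T$ and power limit $\overline P$. A *schedule* consists of powers $p_\tau(t)$ and energies $e_\tau(t)=\int_{-\infty}^t p_\tau$ such that

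$$e_\tau(t)=0\ \text{ for } t\le\tau,\qquad e_\tau(t)=E\ \text{ for } t\ge\tau+T,\qquad 0\le p_\tau\le\overline P. \tag{1}$$

The nominal power is $P_0=E/T$. A schedule *tracks* a signal $w$ if

$$\frac1T\int_{\mathbb R}p_\tau(t)\,d\tau=P_0+w(t). \tag{2}$$

A load is *active* when its age $\sigma=t-\tau$ lies in $[0,T]$. By (1), its energy $x_\sigma(t)=e_{t-\sigma}(t)$ lies between

$$\underline x_\sigma=\big[E-\overline P(T-\sigma)\big]_0^E\qquad\text{and}\qquad\overline x_\sigma=\big[\overline P\sigma\big]_0^E. \tag{3}$$

## III. THE EMULATION PROBLEM

Let $\phi=(C,\overline W,\underline W)$ list a volume, a charge rate and a discharge rate, and put $\chi(t)=\int_{-\infty}^tw$. The corresponding battery is

$$\mathbb B(\phi)=\big\{w:\ -\underline W\le w\le\overline W,\ \ |\chi|\le C/2,\ \ w(t)=0\text{ for }t<0\big\}. \tag{4}$$

A policy $\mu$ assigns powers to the loads in response to $w$, and it is *causal* if it uses no future values of $w$. The set of signals for which its output satisfies (1) and (2) is denoted $\mathbb W(\mu)$. The battery is *realizable* if $\mathbb B(\phi)\subset\mathbb W(\mu)$ for some causal $\mu$.

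The normalized parameters are

$$c=\frac{C}{E(1-P_0/\overline P)},\qquad\overline w=\frac{\overline W}{\overline P-P_0},\qquad\underline w=\frac{\underline W}{P_0}. \tag{5}$$

We make the assumptions of [1]:

$\mathcal A_1$: $P_0<\overline P<\infty$.

$\mathcal A_2$: $c,\overline w,\underline w\in[0,1]$, and $\overline W+\underline W>0$.

The conditions $P_0<\overline P$ and $\overline W+\underline W>0$ are implicit in [1]. They make (5) and the policy parameter in Theorem 2 well defined, and exclude only inflexible loads and the battery with both rates zero.

## IV. THE PARAMETER TRADE-OFF

The first result applies to all schedules, causal or not, and to all initial states. Proofs are in the Appendix.

*Theorem 1:* Suppose $\mathcal A_{1\text{-}2}$ hold and that every $w\in\mathbb B(\phi)$ is tracked by some schedule. Then

$$c+\overline w\,\underline w\le1. \tag{6}$$

In particular, every realizable battery satisfying $\mathcal A_{1\text{-}2}$ obeys (6). ▽

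The proof empties the battery, cycles it $n$ times, fills it, and cycles it $n$ more times. When $c,\overline w,\underline w>0$ and $n\ge\overline w\,\underline w/c$, this signal belongs to $\mathbb B(\phi)$, and it can be tracked only if

$$c+\Big(1-\frac1n\Big)\overline w\,\underline w\le1. \tag{7}$$

Theorem 1 contains the necessity part of [1, Theorem 2]. It also implies [1, Theorem 1], which reads as follows.

*Corollary 1:* Suppose $\mathcal A_{1\text{-}2}$ hold and $\mathbb B(\phi)$ is realizable. If $\overline w,\underline w\ge1-c$ and $\overline w+\underline w\ge c$, then

$$(\overline w+\underline w-c)^2\le4\overline w\,\underline w\,(1-c). \tag{8}$$

▽

## V. MIXED-SLACK SCHEDULING

For $\eta\in[0,1]$, the *discharge slack* and *mixed slack* of an active load are defined in [1] as

$$r_\sigma=T-\sigma-\frac{E-x_\sigma}{\overline P},\qquad s_\sigma=\eta\,r_\sigma+(1-\eta)\frac{x_\sigma}{\overline P}. \tag{9}$$

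The mixed-slack policy serves the loads with the smallest $s_\sigma$ first, subject to (1). We spell this out.

*Definition 1 (Mixed-slack policy):* A schedule *obeys the priority rule* if at each time there is a threshold $\theta$ such that

- an active load with $s_\sigma<\theta$ draws $\overline P$, unless $x_\sigma=E$;
- an active load with $s_\sigma>\theta$ draws nothing, unless $r_\sigma=0$.

In the two exceptional cases, (1) leaves no choice of power. The policy $\mu^\eta$ distributes the total power (2) according to this rule. As in the proof in [1], it starts from its equilibrium with no stored energy:

$$x_\sigma(0)=\big[\eta\overline P\sigma+k\big]_{\underline x_\sigma}^{\overline x_\sigma},\qquad\text{with $k$ such that }\int_0^T\big(x_\sigma(0)-P_0\sigma\big)\,d\sigma=0. \tag{10}$$

The rule does not say how to treat loads at the threshold. The next result confirms that this causes no ambiguity.

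*Proposition 1:* Suppose $\mathcal A_1$ holds and fix $\eta$. If two schedules have the same $x(0)$, and both obey the priority rule and track $w$ on $[0,t_1]$, then they coincide on $[0,t_1]$. ▽

*Theorem 2:* Suppose $\mathcal A_{1\text{-}2}$ and (6) hold, and let $\eta=\underline W/(\overline W+\underline W)$. Then $\mathbb B(\phi)\subset\mathbb W(\mu^\eta)$, and the state at time $t$ depends on $w$ only through $\chi(t)$. ▽

Theorems 1 and 2 together give all of [1, Theorem 2]. They also show that, under $\mathcal A_{1\text{-}2}$, a battery is realizable if and only if (6) holds.

*Remark 1 (Foresight):* In [1], uncertainty about $w$ is listed among the causes of the trade-off. Theorem 1 allows the schedule to depend on the entire signal. In this model, therefore, a perfect forecast does not enlarge the set of batteries that can be emulated.

## VI. NUMERICAL EXAMPLE

Take the vehicle data of [1]: $E=60$ kWh, $T=10$ h and $\overline P=18$ kW. Suppose we require $\overline W=6$ kW and $\underline W=3$ kW per active vehicle, so that $\overline w=\underline w=1/2$ and $C=40c$ kWh. The policy $\mu^{1/3}$ provides $C=30$ kWh. Inequality (8) holds for every $c\in[0,1]$ here, so the theorems of [1] leave all volumes strictly between 30 and 40 kWh undecided. Theorem 1 excludes them.

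For instance, $C=36$ kWh violates (7) with $n=2$. No schedule can track the following signal, although that battery can:

1. Discharge at 3 kW for 6 h.
2. Twice, charge at 6 kW for 50 min and then discharge at 3 kW for 100 min.
3. Charge at 6 kW for 6 h.
4. Twice, discharge at 3 kW for 100 min and then charge at 6 kW for 50 min.

## VII. SUMMARY

For a uniform continuum of identical deferrable loads, and under $\mathcal A_{1\text{-}2}$, the realizable batteries are exactly those with $c+\overline w\,\underline w\le1$. Mixed-slack policies started at equilibrium realize all of them. Both proofs identify the same reserve: a fraction $\overline w\,\underline w/2$ of the storage range is left unused at each end. Finite arrival rates and heterogeneous loads are not treated here.

## APPENDIX

Choose units so that $\overline P=1$, and set

$$a=E,\qquad b=T-E,\qquad\alpha=T\underline W=\underline w\,a,\qquad\beta=T\overline W=\overline w\,b,\qquad\ell=\alpha+\beta.$$

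Then $0\le\alpha\le a$, $0\le\beta\le b$, $\ell>0$ and $TC=cab$. The bounds (3) become $\underline x_\sigma=[\sigma-b]_0^a$ and $\overline x_\sigma=[\sigma]_0^a$, and (2) says that the total power is $a+Tw$. We measure stored energy by

$$S(t)=\int_0^T\big(x_\sigma(t)-\underline x_\sigma\big)\,d\sigma=\int_0^Tx_\sigma(t)\,d\sigma-\frac{a^2}2.$$

The normalization in (10) is then $S(0)=ab/2$.

*Lemma 1:* A schedule tracks $w$ on a time interval if and only if $S-T\chi$ is constant there.

*Proof:* The loads whose deadlines fall in $[t,t']$ leave with total energy $a(t'-t)$. The energy delivered during $[t,t']$ is therefore $a(t'-t)+S(t')-S(t)$. Tracking means that this equals $a(t'-t)+T\chi(t')-T\chi(t)$ for all $t<t'$ in the interval. ∎

### A. Proof of Theorem 1

If $c$, $\overline w$ or $\underline w$ is zero, then (6) follows from $\mathcal A_2$. Otherwise, fix an integer $n\ge\overline w\,\underline w/c$. A *burst* consists of $n$ cycles, each with $Tw=\beta$ for a time $\alpha/n$ followed by $Tw=-\alpha$ for a time $\beta/n$. It lasts a time $\ell$. In each cycle, $T\chi$ rises by $\alpha\beta/n\le TC$ and returns to its previous value.

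We claim that a schedule which tracks a burst starting at $t_0$ has

$$S(t_0)\ge\Big(1-\frac1n\Big)\frac{\alpha\beta}2. \tag{11}$$

Shift time so that $t_0=0$, and consider the loads with deadlines in $[0,m]$, where $m=a+\beta\in[\ell,T]$. They are all active at time $0$, and their remaining demand is at least $am-S(0)-a^2/2$.

At time $t\in[0,m]$, those still active have measure $m-t$, so they draw at most $m-t$. On the set $D\subset[0,\ell]$ of discharge times of the burst, they draw at most the total power, which is $a-\alpha=(m-t)-(\ell-t)$. Their demand is met by time $m$, so

$$am-S(0)-\frac{a^2}2\ \le\ \frac{m^2}2-\int_D(\ell-t)\,dt.$$

In the variable $\ell-t$, the set $D$ consists of $n$ intervals of length $\beta/n$ starting at $j\ell/n$, $j=0,\dots,n-1$. Since $m-a=\beta$, we obtain

$$S(0)\ \ge\ \frac\beta n\sum_{j=0}^{n-1}\Big(\frac{j\ell}n+\frac\beta{2n}\Big)-\frac{\beta^2}2\ =\ \Big(1-\frac1n\Big)\frac{\alpha\beta}2,$$

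which is (11).

Replacing $p_\tau$ by $1-p_\tau$ on $[\tau,\tau+T]$ gives a schedule for loads with demand $b$. This exchanges $a$ with $b$, $\alpha$ with $\beta$, $w$ with $-w$, and $S$ with $ab-S$. Hence the bound (11) holds for $ab-S$ at the start of a *reversed burst*, in which each cycle discharges first.

Now let $w$ empty the battery, run a burst from time $t_0$, fill the battery, run a reversed burst from time $t_1$, and then vanish. This signal lies in $\mathbb B(\phi)$. For any schedule that tracks it, Lemma 1 gives

$$cab=S(t_1)-S(t_0)\le ab-\Big(1-\frac1n\Big)\alpha\beta.$$

Dividing by $ab$ gives (7), and letting $n\to\infty$ gives (6). ∎

### B. Proof of Corollary 1

Put $u=\overline w\,\underline w$, $q=(1-\overline w)(1-\underline w)$, $g=1-c-u$ and $M=1-c+u$. Theorem 1 gives $g\ge0$. The hypotheses give $g\le\overline w(1-\underline w)$ and $g\le\underline w(1-\overline w)$, so $g^2\le uq\le Mq$. Since $\overline w+\underline w-c=M-q$ lies in $[0,M]$,

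$$(M-q)^2\le M^2-Mq\le M^2-g^2=4u(1-c).\qquad∎$$

### C. Proof of Proposition 1

Mark the second schedule with tildes. By Lemma 1, $S=\tilde S$, so

$$\Delta(t):=\int(e_\tau-\tilde e_\tau)_+\,d\tau=\int(\tilde e_\tau-e_\tau)_+\,d\tau.$$

This function is Lipschitz, and for almost every $t$ both expressions can be differentiated under the integral. At such a time we may assume, by symmetry, that $\theta\le\tilde\theta$.

A load with $e_\tau>\tilde e_\tau$ has $r>0$, $\tilde x<E$ and $s>\tilde s$. The last inequality forces $s>\theta$ or $\tilde s<\tilde\theta$, so the priority rule gives $p_\tau=0$ or $\tilde p_\tau=1$. Thus $\dot\Delta=\int_{\{e_\tau>\tilde e_\tau\}}(p_\tau-\tilde p_\tau)\,d\tau\le0$. Since $\Delta(0)=0$, it follows that $\Delta=0$ on $[0,t_1]$. ∎

### D. Proof of Theorem 2

Here $\eta=\alpha/\ell$. Describe a load by its energy $x$ and its discharge slack $r=b-\sigma+x$. The map $(\sigma,x)\mapsto(x,r)$ preserves area, and it takes the region $\{0\le\sigma\le T,\ \underline x_\sigma\le x\le\overline x_\sigma\}$ onto the rectangle $Q=[0,a]\times[0,b]$. The mixed slack is

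$$s=\frac{\beta x+\alpha r}{\ell}=x-\eta(\sigma-b). \tag{12}$$

Define

$$X_\sigma(\theta)=\big[\theta+\eta(\sigma-b)\big]_{\underline x_\sigma}^{\overline x_\sigma},\qquad F(\theta)=\int_0^T\big(X_\sigma(\theta)-\underline x_\sigma\big)\,d\sigma.$$

Then $F$ is continuous, and $F(\theta)$ is the area of $Q\cap\{s\le\theta\}$.

*The parallelogram.* The segment from $(\alpha,0)$ to $(0,\beta)$ lies on a level line $s=\theta_-$. Its translate by $(a-\alpha,\,b-\beta)$ lies on a level line $s=\theta_+\ge\theta_-$. These two segments cut triangles of area $\alpha\beta/2$, possibly degenerate, from opposite corners of $Q$. Hence

$$F(\theta_-)=\frac{\alpha\beta}2,\qquad F(\theta_+)=ab-\frac{\alpha\beta}2.$$

Slide the first segment straight to the second. It stays in $Q$ by convexity. In moving by $(\delta x,\delta r)$ from level $\theta$ to level $\theta'$, it sweeps a parallelogram of area $\beta\,\delta x+\alpha\,\delta r=\ell(\theta'-\theta)$. Therefore

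$$F(\theta')-F(\theta)\ge\ell\,(\theta'-\theta)\qquad\text{for }\theta_-\le\theta\le\theta'\le\theta_+.$$

So the restriction of $F$ to $[\theta_-,\theta_+]$ has an inverse on $[\alpha\beta/2,\ ab-\alpha\beta/2]$, with slopes in $[0,1/\ell]$.

*The schedule.* Let $w\in\mathbb B(\phi)$. By (6), $|T\chi|\le cab/2\le(ab-\alpha\beta)/2$, so we may set

$$\theta(t)=F^{-1}\Big(\frac{ab}2+T\chi(t)\Big),\qquad e_\tau(t)=X_{t-\tau}\big(\theta(t)\big). \tag{13}$$

Since $T\chi$ has slopes in $[-\alpha,\beta]$, the function $\theta$ has slopes in $[-\eta,1-\eta]$. Each of

$$\underline x_{t-\tau},\qquad\theta(t)+\eta(t-\tau-b),\qquad\overline x_{t-\tau}$$

thus has slopes in $[0,1]$ as a function of $t$. Maxima and minima preserve this property, so $e_\tau$ is Lipschitz with $p_\tau=\dot e_\tau\in[0,1]$. The two outer functions both equal $0$ for $t\le\tau$ and $a$ for $t\ge\tau+T$. This proves (1).

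By construction, $S=F(\theta)=ab/2+T\chi$, so Lemma 1 gives (2). The state depends only on $\chi(t)$, and for all $t\le0$ it equals (10).

*The priority rule.* Suppose an active load has $s_\sigma<\theta(t)$. By (12), the middle function above strictly exceeds $\overline x_{t-\tau}$, and by continuity this persists near $t$. The load therefore follows $\overline x$, so it draws full power unless $x_\sigma=a$. Likewise, a load with $s_\sigma>\theta(t)$ follows $\underline x$ near $t$, so it draws nothing unless $r_\sigma=0$.

The schedule (13) thus satisfies Definition 1, and by Proposition 1 it is the schedule produced by $\mu^\eta$. Hence $w\in\mathbb W(\mu^\eta)$. ∎
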